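\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\ff}{\mathbf{f}}

\title{Elementary Derivation of Aligned Regular Simplex Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coope and Tappenden showed that the simplex gradient over an aligned regular simplex in $\R^n$ has a closed form that costs $\oo(n)$ operations. This note gives a short proof of their theorem that uses no normal equations, matrix products or inverses. Every coordinate vector is a combination of just two arms of the simplex, so every component of the gradient is the corresponding combination of two mean-centred function values. Regularity serves only to simplify a constant.
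\end{abstract}

\section{Introduction}

When a function $f$ can be evaluated but its derivatives are unavailable, a common substitute for $\nabla f(x_0)$ is the slope of a linear model fitted to nearby samples. Given points $x_0,\dots,x_{n+1}\in\R^n$ and values $f_j=f(x_j)$, one takes the least squares solution $g$ of
\begin{equation}\label{system}
  (x_j-x_0)^Tg=f_j-f_0,\qquad j=1,\dots,n+1.
\end{equation}
This vector is called a simplex gradient; see \cite{CSV,Regis} for the general theory. A standard dense solver finds it in $\oo(n^3)$ operations.

Coope and Tappenden \cite[Theorem~3]{CT} reduced the cost to $\oo(n)$ when $x_1,\dots,x_{n+1}$ form a suitably aligned regular simplex with centroid $x_0$. They collect the arms of the simplex in a matrix $V_+=[\,V\ \ {-Ve}\,]$, calculate $V^2$ and $Vee^TV^T$, deduce that $V_+V_+^T$ is a multiple of the identity, and then solve the normal equations. Their alternative formulation by interpolation \cite[Section~3.4]{CT} is solved through the same matrix identity. That identity also underlies recent gradient estimators based on spherical designs \cite[Example~1 and Lemma~3]{FPBS}. For two related sample sets, $\oo(n)$ formulas are obtained from the Sherman--Morrison formula in \cite[Theorems~3 and~14]{CT2}.

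The proof given here replaces the matrix identity by a linear relation among three vectors, equation \eqref{key} below. It never uses the length of an arm or the angle between two arms.

\subsection{Contributions}

The simplex and the gradient formula are due to \cite{CT}. This note adds the following.
\begin{enumerate}
  \item \textbf{A proof without matrix algebra.} The formula is derived one component at a time, for every $n\ge1$ and both orientations of the simplex, together with uniqueness of the least squares solution. (See Section~\ref{S_main}.)
  \item \textbf{Regularity is not needed for the $\oo(n)$ cost.} The same argument covers a one-parameter family of aligned simplexes, including the one treated separately in \cite[Theorem~14]{CT2}. (See Section~\ref{S_ext}.)
\end{enumerate}

\subsection{Paper Outline}

Section~\ref{S_not} contains the definitions and Section~\ref{S_main} contains the whole proof. An extension and an example follow in Sections~\ref{S_ext} and~\ref{S_num}, and Section~\ref{S_con} concludes.

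\section{Notation and Preliminaries}\label{S_not}

\subsection{Notation}

Let $n\ge1$, let $e_1,\dots,e_n$ be the coordinate vectors of $\R^n$, and let $e$ be their sum. Write
\[
  \ff=(f_1,\dots,f_n)^T\qquad\text{and}\qquad
  \bar f=\frac{e^T\ff+f_{n+1}}{n+1}.
\]
Fix $x_0\in\R^n$ and $h>0$. The vertices are $x_j=x_0+hv_j$ for $j=1,\dots,n+1$, and the vectors $v_j$ are called the \emph{arms}. The point $x_0$ is the centroid exactly when the arms sum to zero.

\subsection{Simplex Gradients}

\begin{definition}
The simplex gradient at $x_0$ is the least squares solution of \eqref{system}, that is, the minimizer over $g\in\R^n$ of
\begin{equation}\label{ls}
  \sum_{j=1}^{n+1}\bigl(hv_j^Tg-(f_j-f_0)\bigr)^2 .
\end{equation}
\end{definition}

\begin{definition}[Section 3.1 in \cite{CT}]
With either choice of sign, let
\begin{equation}\label{par}
  \alpha=\sqrt{\frac{n+1}{n}},\qquad
  \gamma=\frac1n\Bigl(1\pm\frac1{\sqrt{n+1}}\Bigr).
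\end{equation}
The \emph{aligned regular simplex} has the arms
\begin{equation}\label{arms}
  v_j=\alpha(e_j-\gamma e)\quad(j=1,\dots,n),\qquad
  v_{n+1}=-\sum_{j=1}^n v_j .
\end{equation}
\end{definition}

These arms are the columns of the matrix $V_+$ of \cite{CT}, in which $V=\alpha(I-\gamma ee^T)$.

\section{Calculating the gradient}\label{S_main}

\subsection{Centring the function values}

The first step is a standard fact about least squares. It is a form of the observation in \cite[Sections~3.2 and~3.4]{CT} that the gradient at the centroid is determined by interpolation at the vertices.

\begin{lemma}\label{L}
If $v_1,\dots,v_{n+1}$ span $\R^n$ and sum to zero, then \eqref{ls} has a unique minimizer $g$, and
\begin{equation}\label{centred}
  hv_j^Tg=f_j-\bar f,\qquad j=1,\dots,n+1.
\end{equation}
\end{lemma}

\begin{proof}
The linear map $g\mapsto(hv_j^Tg)_{j=1}^{n+1}$ is injective because the arms span $\R^n$. Its image lies in the $n$-dimensional hyperplane of vectors whose entries sum to zero, and so equals that hyperplane. Orthogonal projection onto this hyperplane subtracts the mean from each entry. Hence the unique point of the image nearest to $(f_j-f_0)_j$ is $(f_j-\bar f)_j$.
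\end{proof}

\subsection{Aligned regular simplex gradient}

\begin{theorem}[Theorem 3 in \cite{CT}]\label{T}
For the simplex defined by \eqref{par} and \eqref{arms}, the simplex gradient is unique and equals
\[
  g=c_1\ff+c_2e,\qquad\text{where}\quad
  c_1=\frac1{h\alpha},\quad
  c_2=c_1\bigl((\gamma n-1)f_{n+1}-\gamma e^T\ff\bigr).
\]
It can be computed from the function values in $\oo(n)$ operations.
\end{theorem}

\begin{proof}
Put $s=\gamma n-1\neq0$ and $\kappa=\gamma/s$. By \eqref{arms}, $v_{n+1}=\alpha se$, and therefore
\begin{equation}\label{key}
  \alpha e_j=v_j+\kappa v_{n+1},\qquad j=1,\dots,n.
\end{equation}
In particular the arms span $\R^n$, so Lemma~\ref{L} applies. Taking the inner product of \eqref{key} with $hg$ gives
\begin{equation}\label{comp}
  h\alpha g_j=(f_j-\bar f)+\kappa(f_{n+1}-\bar f),\qquad j=1,\dots,n.
\end{equation}

It remains only to put the constant term in the stated form. By \eqref{par}, $s^2=1/(n+1)$, so $\gamma(1-s)=(1-s^2)/n=s^2$. Dividing by $s$ gives $\kappa=\gamma+s$, and hence $1+\kappa=(n+1)\gamma$. Thus \eqref{comp} reads
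\[
  h\alpha g_j=f_j+(\gamma+s)f_{n+1}-\gamma(e^T\ff+f_{n+1})
  =f_j+sf_{n+1}-\gamma e^T\ff,
\]
as claimed. Evaluating $g$ takes one sum of $n$ numbers and a fixed number of operations per component.
\end{proof}

The formula involves neither $f_0$ nor the vertices, so it also needs only $\oo(n)$ storage.

\begin{remark}
Although the proof does not need it, regularity of the simplex \cite[Theorem~1]{CT} is quickly checked. Since $n\gamma^2-2\gamma=\gamma(s-1)=-s^2$ and $\alpha^2s^2=1/n$, for $i,j\le n$ one has
\[
  v_i^Tv_j=\alpha^2e_i^Te_j-\tfrac1n,\qquad
  v_j^Tv_{n+1}=-\tfrac1n,\qquad
  v_{n+1}^Tv_{n+1}=1.
\]
As $\alpha^2=1+1/n$, the arms are unit vectors meeting at equal angles.
\end{remark}

\section{Extensions}\label{S_ext}

The particular values \eqref{par} were not used until after \eqref{comp}, which is already an $\oo(n)$ formula.

\begin{corollary}
Let the arms be given by \eqref{arms} with any real $\alpha\ne0$ and $\gamma\ne1/n$. Then the simplex gradient is unique and can be computed in $\oo(n)$ operations as
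\[
  g=\frac1{h\alpha}\Bigl(\ff-\bar fe+\frac{\gamma}{\gamma n-1}(f_{n+1}-\bar f)\,e\Bigr).
\]
\end{corollary}

\begin{proof}
This is \eqref{comp}, whose derivation used only $\alpha\neq0$ and $s\neq0$.
\end{proof}

The choice $\alpha=1$, $\gamma=0$ gives the arms $e_1,\dots,e_n,-e$ and the gradient $(\ff-\bar fe)/h$, which is the formula of \cite[Theorem~14]{CT2}. In this case $V_+V_+^T=I+ee^T$, which is not a multiple of the identity when $n\ge2$. The argument therefore applies even where the matrix identity of \cite{CT} fails.

\section{Numerical example}\label{S_num}

Take $n=3$, $x_0=0$, $h=\sqrt3$ and the positive sign in \eqref{par}. Then $h\alpha=2$, $\gamma=s=\frac12$ and $\kappa=1$. The vertices form one of the integer tetrahedra in \cite[Section~4.2]{CT},
\[
  \begin{bmatrix}x_1&x_2&x_3&x_4\end{bmatrix}
  =\begin{bmatrix}1&-1&-1&1\\-1&1&-1&1\\-1&-1&1&1\end{bmatrix},
\]
and \eqref{key} says that $x_j+x_4=2e_j$.

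Let $f(y)=y_1+2y_2+3y_3+\|y\|_2^2$. The values at the vertices are $-1,1,3,9$. Their mean is $3$, so the centred values are $-4,-2,0,6$. By \eqref{comp},
\[
  g=\tfrac12(-4+6,\ -2+6,\ 0+6)^T=(1,2,3)^T.
\]
Theorem~\ref{T} gives the same vector, with $c_1=\frac12$ and $c_2=\frac32$.

\section{Conclusion}\label{S_con}

At the centroid of any simplex, the centred function values give the inner products of the simplex gradient with the arms. For an aligned simplex, each coordinate vector is a combination of two arms. Together these two facts give the $\oo(n)$ cost, and one scalar identity then gives the formula of Coope and Tappenden.

\end{document}
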